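# LIMIT SETS AND A STRONG CONVERGENCE CRITERION FOR TSENG-TYPE ALGORITHMS FOR VARIATIONAL INEQUALITIES OF CLASS $(S)_+$ OVER SPLIT INCLUSIONS, WITH AN APPLICATION TO NONCONVEX BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider variational inequalities over the solution set of a consistent split monotone inclusion problem in real Hilbert spaces. Two inertial Tseng-type algorithms are known to converge strongly when the upper-level operator is Lipschitz continuous and strongly monotone. We replace strong monotonicity by condition $(S)_+$, which requires no monotonicity and is automatic in finite dimensions. Allowing vanishing evaluation errors, we prove that bounded runs are relatively compact and that their limit sets are exactly the chain transitive sets of the projected dynamical system. This gives a necessary and sufficient condition for all such runs to converge strongly. No error bound is assumed, and boundedness is automatic for coercive operators. If the operator is the gradient of a function that is strongly convex up to a finite-rank quadratic term, then, after almost every linear perturbation of that function, these runs converge strongly to stationary points.

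**Keywords.** Chain transitivity; Inclusion problem; Nonconvex bilevel optimization; Nonmonotone variational inequality; Tseng algorithm.

**2020 Mathematics Subject Classification.** 65K15, 47J25, 90C26.

## 1. Introduction

Consider real Hilbert spaces $\mathscr H,\mathscr H_1,\dots,\mathscr H_K$ and bounded linear operators $T_k:\mathscr H\to\mathscr H_k$. On each $\mathscr H_k$ we are given a maximal monotone operator $A_k$ and a monotone, Lipschitz continuous operator $B_k$. For a Lipschitz continuous operator $\mathscr F:\mathscr H\to\mathscr H$, the problem is to find

$$x\in\mathscr S:=\bigcap_{k=1}^K T_k^{-1}(A_k+B_k)^{-1}(0) \tag{1.1}$$

such that

$$\langle \mathscr Fx,y-x\rangle\ge0\quad\forall y\in\mathscr S. \tag{1.2}$$

We assume that $\mathscr S\neq\emptyset$ and denote the solution set of (1.1)–(1.2) by $\mathscr E$.

Reich, Tuyen and Ha [1] treated this problem for co-coercive $B_k$. Taiwo, Reich and Agarwal [2] removed co-coercivity by combining Tseng's splitting [3] with inertia and Yamada's hybrid steepest descent method [4]. Their Theorems 3.1 and 3.2 establish strong convergence when $\mathscr F$ is strongly monotone. The proofs rely on the fact that $I-a\mathscr F$ is then a strict contraction for small $a>0$.

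Weaker assumptions on $\mathscr F$ have been studied for related problems. Yamada and Ogura [5] allow paramonotone operators in finite dimensions. For monotone operators in Hilbert space, Boţ, Chenchene, Csetnek and Hulett [6] obtain residual rates and weak convergence of averages, under a summability condition that ties the parameters to the lower-level geometry. For nonmonotone operators, Iiduka [7] imposes an a posteriori condition on the iterates. Samadi and Yousefian [8] obtain finite-dimensional complexity bounds for nonconvex objectives by approximating the projection onto the lower-level solution set in an inner loop.

In this paper, we keep the algorithms, the control sequences and the lower-level assumptions of [2], and we replace the strong monotonicity of $\mathscr F$ by condition $(S)_+$. We compare the iterates with the projected dynamical system [9]

$$\dot y(t)\in-\mathscr Fy(t)-N_{\mathscr S}(y(t)), \tag{1.3}$$

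where $N_{\mathscr S}$ is the normal cone. For bounded runs in which $\mathscr F$ is evaluated exactly or with vanishing errors, we prove the following.

1. Each run is relatively compact, and its limit set is chain transitive for (1.3). Every chain transitive set is the limit set of a run with suitable vanishing errors. Thus all these runs converge strongly if and only if every chain transitive set is a point (Theorem 3.1).
2. The runs converge strongly to a solution if $\mathscr F$ is a gradient and $\mathscr E$ is countable. The same criterion recovers both theorems of [2] (Corollary 3.1).
3. If $\mathscr F=\nabla h$ and $h$ is strongly convex up to a finite-rank quadratic term, strong convergence holds after almost every linear perturbation of $h$ (Theorem 4.1). In $\mathbb R^n$, this covers every $h$ with a Lipschitz gradient.

The use of chain transitivity to describe limit sets of algorithms is due to Benaïm and Hirsch [10, 11]. Their theory requires a relatively compact sequence that follows the trajectories of a semiflow. Bianchi and Hachem [12] proved such a tracking property for random forward-backward steps, with monotone operators in finite dimensions and a linear regularity assumption on the domains.

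Our main task is to prove compactness and tracking without these assumptions. The algorithms never project onto $\mathscr S$, and a small residual does not imply a small distance to $\mathscr S$. We overcome this by showing that the gap between weak and strong convergence cannot increase along time shifts of the run, and then examining a subsequence for which the gap is largest. To the best of our knowledge, the resulting theorems are new.

Section 2 collects the tools we need. Section 3 contains the algorithm and its analysis. Nonconvex bilevel optimization is treated in Section 4, and Section 5 concludes the paper.

## 2. Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, $J_{\lambda A}:=(I+\lambda A)^{-1}$ and $[K]:=\{1,\dots,K\}$. The *limit set* of a sequence is the set of its strong cluster points.

**Definition 2.1.** An operator $\mathscr F:\mathscr H\to\mathscr H$ is called

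(i) of *class* $(S)_+$ [13] if $x_n\rightharpoonup x$ and $\limsup_n\langle\mathscr Fx_n,x_n-x\rangle\le0$ imply $x_n\to x$;

(ii) *coercive* if $\liminf_{\|x\|\to\infty}\langle\mathscr Fx,x\rangle/\|x\|^2>0$.

A strongly monotone operator has both properties. If $\dim\mathscr H<\infty$, every operator is of class $(S)_+$.

**Lemma 2.1.** [14]

(i) *If $A$ is maximal monotone and $B$ is monotone, Lipschitz continuous and everywhere defined, then $A+B$ is maximal monotone. Its zero set is closed and convex, and its graph is sequentially closed in the weak $\times$ strong topology.*

(ii) *(Opial) Let $C\ne\emptyset$. If $\lim_n\|x_n-z\|$ exists for every $z\in C$ and all weak sequential cluster points of $\{x_n\}$ lie in $C$, then $\{x_n\}$ converges weakly to a point of $C$.*

In particular, $\mathscr S$ is closed and convex. We denote its metric projection by $P_{\mathscr S}$. In the rest of this section, $\mathscr F$ is $L$-Lipschitz continuous.

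**Lemma 2.2.** [15, Theorem 3.17] *For every $x\in\mathscr S$, there is a unique locally Lipschitz curve $y:[0,\infty)\to\mathscr S$ with $y(0)=x$ that satisfies (1.3) almost everywhere.*

We write $\Phi_tx:=y(t)$. The equilibria of the semiflow $\Phi$ are exactly the points of $\mathscr E$. For almost every $t$, the vector $n:=-\dot y(t)-\mathscr Fy(t)$ is normal to $\mathscr S$ at $y(t)$, so $u\mapsto\langle n,y(u)\rangle$ is maximal at $u=t$. Hence

$$\|\dot y(t)\|^2=-\langle\mathscr Fy(t),\dot y(t)\rangle\quad\text{for almost every }t. \tag{2.1}$$

**Definition 2.2.** [10, 11] An *$(\varepsilon,\ell)$-chain* is a finite sequence $p_0,\dots,p_n$, $n\ge1$, together with times $u_i\ge\ell$ such that $\|\Phi_{u_i}p_i-p_{i+1}\|<\varepsilon$ for $i<n$. A nonempty compact set $\Lambda\subset\mathscr S$ is (internally) *chain transitive* if $\Phi_t\Lambda=\Lambda$ for all $t\geq0$ and, for all $p,p'\in\Lambda$ and $\varepsilon,\ell>0$, there is an $(\varepsilon,\ell)$-chain in $\Lambda$ from $p$ to $p'$.

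A compact metric space is connected if and only if any two of its points can be joined by finitely many arbitrarily short steps. Therefore, a nonempty compact subset of $\mathscr E$ is chain transitive if and only if it is connected.

**Definition 2.3.** Let $J$ be an interval. A continuous curve $x:J\to\mathscr S$ is *driven by* a continuous function $g:J\to\mathscr H$ if

$$\|x(t)-z\|^2\le\|x(s)-z\|^2-2\int_s^t\langle g(u),x(u)-z\rangle\,du \tag{2.2}$$

for all $z\in\mathscr S$ and all $s\le t$ in $J$.

Every solution $y$ of (1.3) is driven by $\mathscr Fy$. The next lemma is a simple case of Bénilan's comparison principle for integral solutions.

**Lemma 2.3.** *Let $x$ and $y$ be driven by $g$ and $\tilde g$, respectively. If $\langle g-\tilde g,x-y\rangle\ge\kappa\|x-y\|^2$ on $J$ for some $\kappa\in\mathbb R$, then*

$$\|x(t)-y(t)\|\le e^{-\kappa(t-s)}\|x(s)-y(s)\|\qquad(s\le t).$$

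*Proof.* Put $N:=\|x-y\|^2$. On $[t,t+\varepsilon]$, apply (2.2) to $x$ with $z=y(t)$, and to $y$ with $z=x(t+\varepsilon)$. Adding the two inequalities gives

$$N(t+\varepsilon)-N(t)\le-2\int_t^{t+\varepsilon}\big(\langle g(u),x(u)-y(t)\rangle+\langle\tilde g(u),y(u)-x(t+\varepsilon)\rangle\big)\,du.$$

Thus the upper right Dini derivative of $N$ is at most $-2\kappa N$. It follows that the continuous function $e^{2\kappa t}N(t)$ is nonincreasing. □

Taking $\kappa=-L$ shows that $\Phi_t$ is $e^{Lt}$-Lipschitz continuous. It also shows that a curve $x$ driven by $\mathscr Fx$ satisfies $x(t)=\Phi_{t-s}x(s)$ for $s\le t$.

## 3. Main Results

The following conditions are in force throughout this section.

**Assumption 3.1.**

(a) $\{\alpha_m\}\subset(0,1)$, $\alpha_m\to0$ and $\sum_m\alpha_m=\infty$.

(b) $\sigma_m\ge0$ and $\sigma_m/\alpha_m\to0$.

(c) For $k\in[K]$, $A_k$ is maximal monotone, $B_k:\mathscr H_k\to\mathscr H_k$ is monotone and $L_k$-Lipschitz continuous, and $T_k$ is bounded and linear.

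(d) $\mathscr F$ is $L$-Lipschitz continuous and of class $(S)_+$.

(e) $\mathscr S\ne\emptyset$.

We treat the two methods of [2] together by means of a switch $\beta$. The vector $e_m\in\mathscr H$ is an error in the evaluation of $\mathscr F$.

**Algorithm 3.1.**

**Initialization:** Choose $x_0,x_1\in\mathscr H$, $\mu\in(0,1)$, $\theta\ge0$, $\lambda_1,\tau>0$, $\beta\in\{0,1\}$, and $\eta>0$ with $\eta\max_k\|T_k\|^2\le1$. Put $a_m:=\tau\alpha_m$. For $m\ge1$, perform the following steps.

**Step 1:** Set $\theta_m=\min\{\theta,\sigma_m/\|x_m-x_{m-1}\|\}$ if $x_m\ne x_{m-1}$, and $\theta_m=\theta$ otherwise. Compute

$$w_m=x_m+\theta_m(x_m-x_{m-1})-\beta a_m(\mathscr Fx_m+e_m).$$

**Step 2:** For $k\in[K]$, compute

$$y_m^k=J_{\lambda_mA_k}(T_kw_m-\lambda_mB_kT_kw_m),\qquad d_m^k=T_kw_m-y_m^k-\lambda_m(B_kT_kw_m-B_ky_m^k).$$

**Step 3:** Let $k=k_m$ attain $r_m:=\max_k\|T_kw_m-y_m^k\|$. Choose $\eta_m\ge\eta$ with $\eta_m\|T_k^*d_m^k\|^2\le\|d_m^k\|^2$, and set

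$$v_m=w_m-\eta_mT_k^*d_m^k.$$

**Step 4:** Compute

$$x_{m+1}=v_m-(1-\beta)a_m(\mathscr Fv_m+e_m).$$

With $k=k_m$, set $\lambda_{m+1}=\min\{\lambda_m,\ \mu r_m/\|B_kT_kw_m-B_ky_m^k\|\}$, or $\lambda_{m+1}=\lambda_m$ if the denominator is zero.

**Remark 3.1.** We call any sequence $\{x_m\}$ obtained in this way a *run*. Algorithms 3.1 and 3.2 of [2] produce runs with $e_m\equiv0$, for $\beta=0$ and $\beta=1$, respectively. We impose no upper bound on $\tau$.

The first lemma is essentially contained in [2].

**Lemma 3.1.** *Put $\rho_m:=\sqrt{(1-\mu)\eta_m}\,r_m$.*

(i) *For all sufficiently large $m$ and all $z\in\mathscr S$,*

$$\|v_m-z\|^2\le\|w_m-z\|^2-\rho_m^2,\qquad\|v_m-w_m\|\le\frac{2\rho_m}{\sqrt{1-\mu}}. \tag{3.1}$$

(ii) *If $m_j\to\infty$, $\rho_{m_j}\to0$ and $w_{m_j}\rightharpoonup x$, then $x\in\mathscr S$.*

*Proof.* (i) The sequence $\{\lambda_m\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/\max_kL_k\}>0$. Hence, for large $m$ and $k=k_m$,

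$$\lambda_m\|B_kT_kw_m-B_ky_m^k\|\le\mu\frac{\lambda_m}{\lambda_{m+1}}r_m\le\sqrt\mu\,r_m.$$

Write $d=d_m^k$. Since $d\in\lambda_m(A_k+B_k)y_m^k$, monotonicity gives $\langle d,y_m^k-T_kz\rangle\ge0$. Therefore

$$\begin{aligned}\|v_m-z\|^2&\le\|w_m-z\|^2-2\eta_m\langle d,T_kw_m-y_m^k\rangle+\eta_m\|d\|^2\\&=\|w_m-z\|^2-\eta_m\big(r_m^2-\lambda_m^2\|B_kT_kw_m-B_ky_m^k\|^2\big)\\&\le\|w_m-z\|^2-\rho_m^2.\end{aligned}$$

Moreover, $\|v_m-w_m\|^2\le\eta_m\|d\|^2\le4\eta_mr_m^2$.

(ii) Since $\eta_m\ge\eta$, we have $r_{m_j}\to0$. For every $k$, it follows that $y_{m_j}^k\rightharpoonup T_kx$ and $d_{m_j}^k/\lambda_{m_j}\to0$. Lemma 2.1(i) gives $0\in(A_k+B_k)T_kx$. □

**Proposition 3.1.** *If $\mathscr F$ is coercive and $\{e_m\}$ is bounded, then the run is bounded.*

*Proof.* Fix $z\in\mathscr S$. By coercivity and Lipschitz continuity, there are $\gamma,C>0$ such that, for all $x$ and $m$,

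$$\langle\mathscr Fx+e_m,x-z\rangle\ge\gamma\|x-z\|^2-C,\qquad\|\mathscr Fx+e_m\|^2\le C(1+\|x-z\|^2).$$

For large $m$ and all $x$, this gives

$$\|x-a_m(\mathscr Fx+e_m)-z\|^2\le(1-\gamma a_m)\|x-z\|^2+3Ca_m.$$

The inertial term has norm at most $\sigma_m$, so

$$\|x+\theta_m(x_m-x_{m-1})-z\|^2\le(1+\sigma_m)\|x-z\|^2+\sigma_m+\sigma_m^2.$$

An iteration consists of one operation of each of these two kinds and the step $w_m\mapsto v_m$. By (3.1) and $\sigma_m=o(a_m)$, there is $C'$ such that, for large $m$,

$$\|x_{m+1}-z\|^2\le\Big(1-\frac{\gamma a_m}2\Big)\|x_m-z\|^2+C'a_m\le\max\Big\{\|x_m-z\|^2,\frac{2C'}\gamma\Big\}.\qquad\square$$

From here to the end of Proposition 3.3, we fix a **bounded run whose error sequence $\{e_m\}$ is relatively compact**. We allow errors that do not vanish because they are needed in the converse part of Theorem 3.1.

Put $g_m:=\mathscr Fx_m+e_m$, $M:=\sup_m\|g_m\|$ and $D:=\operatorname{diam}\overline{\operatorname{conv}}\{x_m\}$. Define $t_1:=0$ and $t_{m+1}:=t_m+a_m$, so that $t_m\to\infty$. Let $m(t):=m$ on $[t_m,t_{m+1})$, let $m(t):=1$ for $t<0$, and set $X(t):=x_{m(t)}$. Given real numbers $\zeta_n\to\infty$, write

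$$X_n(t):=X(\zeta_n+t),\qquad G_n(t):=g_{m(\zeta_n+t)},\qquad R_n(t):=\rho_{m(\zeta_n+t)}.$$

**Lemma 3.2.** *For each $z\in\mathscr S$,*

$$\|X_n(t)-z\|^2\le\|X_n(s)-z\|^2-2\int_s^t\langle G_n(u),X_n(u)-z\rangle\,du+o(1) \tag{3.2}$$

*as $n\to\infty$, uniformly for $s\le t$ in a compact interval. Moreover, $R_n\to0$ in $L^2_{\rm loc}(\mathbb R)$.*

*Proof.* The sequences $\{w_m\}$ and $\{v_m\}$ are bounded, and $\|w_m-x_m\|=O(a_m)$. Steps 1 and 4 give

$$\begin{aligned}\|w_m-z\|^2&=\|x_m-z\|^2-2\beta a_m\langle g_m,x_m-z\rangle+o(a_m),\\ \|x_{m+1}-z\|^2&=\|v_m-z\|^2-2(1-\beta)a_m\langle\mathscr Fv_m+e_m,v_m-z\rangle+O(a_m^2).\end{aligned}$$

By Lipschitz continuity and (3.1), the two inner products differ by at most $C(\rho_m+a_m)$ for some constant $C$. Using $2Ca_m\rho_m\le\frac12\rho_m^2+2C^2a_m^2$ and (3.1) again, we obtain

$$\|x_{m+1}-z\|^2+\tfrac12\rho_m^2\le\|x_m-z\|^2-2a_m\langle g_m,x_m-z\rangle+o(a_m). \tag{3.3}$$

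Sum (3.3) over $m(\zeta_n+s)\le m<m(\zeta_n+t)$. The weighted sum of inner products differs from the integral in (3.2) only by two end terms, which tend to zero because $a_m\to0$. This proves (3.2).

Summing (3.3) also shows that $\sum\rho_m^2$, taken over $m(\zeta_n+s)\le m\le m(\zeta_n+t)$, is bounded in $n$. The integral $\int_s^tR_n^2$ is at most this sum times the largest $a_m$ involved, so it tends to zero. □

**Lemma 3.3.** *After passing to a subsequence of $\{\zeta_n\}$, there is a set $\Theta\subset\mathbb R$ with null complement such that, for each $t\in\Theta$,*

$$X_n(t)\rightharpoonup x(t)\in\mathscr S\qquad\text{and}\qquad\delta(t):=\lim_n\|X_n(t)-x(t)\|^2\ \text{ exists}.$$

*Proof.* Let $\mathscr H_0$ be the closed linear span of the iterates and one point of $\mathscr S$. This space is separable. Choose a countable dense subset $Z$ of $\mathscr S_0:=\mathscr S\cap\mathscr H_0$. By a diagonal argument, we may assume that $R_n\to0$ almost everywhere and that $\|X_n(s)-z\|$ converges for all $s\in\mathbb Q$ and $z\in Z$.

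Fix $z\in Z$. By (3.2), there is a constant $C_z$ such that the functions $f_n(t):=\|X_n(t)-z\|^2-C_zt$ satisfy $f_n(t)\le f_n(s)+o(1)$ for $s\le t$. Their limit $f$ on $\mathbb Q$ is therefore nonincreasing. For $s<t<s'$ with $s,s'\in\mathbb Q$, we have

$$f(s')\le\liminf_nf_n(t)\le\limsup_nf_n(t)\le f(s).$$

Since $f$ has at most countably many jumps, $f_n(t)$ converges for all $t$ outside a countable set.

Let $\Theta$ consist of those $t$ for which $R_n(t)\to0$ and $\|X_n(t)-z\|$ converges for every $z\in Z$. For such $t$, density gives convergence for every $z\in\mathscr S_0$. By Lemma 3.1(ii) and $w_m-x_m\to0$, all weak sequential cluster points of $\{X_n(t)\}$ belong to $\mathscr S_0$. Lemma 2.1(ii) gives a weak limit $x(t)\in\mathscr S_0$, and the choice $z=x(t)$ shows that $\delta(t)$ exists. □

The next proposition is the central step.

**Proposition 3.2.** *The sequence $\{x_m\}$ is relatively compact.*

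*Proof.* Closed balls of $\mathscr H_0$ are weakly compact and weakly metrizable. Hence the cluster points $(p,b)$ of the sequence $(x_m,\|x_m\|^2)$, with the weak topology in the first factor, form a nonempty compact set. The function $b-\|p\|^2$ is upper semicontinuous, so it attains a maximum $\chi\ge0$ on this set.

Along a subsequence converging to $(p,b)$, we have $\|x_m-p\|^2\to b-\|p\|^2$. It therefore suffices to prove that $\chi=0$. Choose $m_n\to\infty$ with

$$x_{m_n}\rightharpoonup\bar x,\qquad\|x_{m_n}-\bar x\|^2\to\chi,$$

and apply Lemma 3.3 with $\zeta_n=t_{m_n}$. By maximality, $\delta\le\chi$ on $\Theta$.

For $u\in\Theta$, define

$$\omega(u):=\liminf_n\langle G_n(u),X_n(u)-x(u)\rangle=\liminf_n\langle\mathscr FX_n(u),X_n(u)-x(u)\rangle.$$

The two expressions agree because $\{e_m\}$ is relatively compact. The function $x(\cdot)$ is measurable, being a weak limit of step functions in a separable space. Hence $\omega$ is measurable.

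If $\omega(u)\le0$, condition $(S)_+$ shows that a subsequence of $\{X_n(u)\}$ converges strongly. Then $\delta(u)=0$, and consequently $\omega(u)=0$. Thus

$$\omega\ge0,\qquad\text{and}\qquad\omega(u)=0\ \Longrightarrow\ \delta(u)=0. \tag{3.4}$$

Let $s<t$ belong to $\Theta$, and take $z=x(s)$ in (3.2). The left-hand side tends to $\|x(t)-x(s)\|^2+\delta(t)$. The integrands are uniformly bounded, and their lower limit is at least $\omega(u)-M\|x(u)-x(s)\|$. Fatou's lemma gives

$$\|x(t)-x(s)\|^2+\delta(t)+2\int_s^t\omega(u)\,du\le\delta(s)+2M\int_s^t\|x(u)-x(s)\|\,du. \tag{3.5}$$

We now remove the last term. Put $\psi(t):=\delta(t)-2MDt$. By (3.4) and (3.5), $\psi$ is nonincreasing on $\Theta$, and

$$\|x(u)-x(s)\|^2\le\psi(s)-\psi(u)\le\psi(s)-\psi(t)\qquad(u\in\Theta\cap[s,t]).$$

Take a partition $s=s_0<\dots<s_N=t$ with points in $\Theta$ and mesh at most $\varepsilon$. By the Cauchy–Schwarz inequality,

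$$\begin{aligned}\sum_i\int_{s_i}^{s_{i+1}}\|x(u)-x(s_i)\|\,du&\le\sum_i(s_{i+1}-s_i)\sqrt{\psi(s_i)-\psi(s_{i+1})}\\&\le\sqrt{\varepsilon(t-s)(\psi(s)-\psi(t))}.\end{aligned}$$

Summing (3.5) over the partition and letting $\varepsilon\to0$, we find that

$$\delta(t)+2\int_s^t\omega(u)\,du\le\delta(s)\qquad(s<t\text{ in }\Theta). \tag{3.6}$$

In particular, $\delta$ is nonincreasing.

Finally, let $s'<0$ belong to $\Theta$. Apply (3.2) on $[s',0]$ with $z=x(s')$. This does not require $0\in\Theta$. Since $X_n(0)=x_{m_n}$, we obtain

$$\|\bar x-x(s')\|^2+\chi\le\delta(s')+2MD|s'|.$$

For $s<s'$ in $\Theta$, it follows that $\delta(s)\ge\delta(s')\ge\chi-2MD|s'|$. Letting $s'\uparrow0$ and recalling that $\delta\le\chi$, we get $\delta=\chi$ on $\Theta\cap(-\infty,0)$. By (3.6), $\omega=0$ almost everywhere on $(-\infty,0)$. Now (3.4) gives $\chi=0$. □

**Proposition 3.3.** *Every sequence $\zeta_n\to\infty$ has a subsequence along which $X_n$ converges, uniformly on compact intervals, to a continuous curve $x:\mathbb R\to\mathscr S$. If, along this subsequence, $e_{m(\zeta_n+u)}\to e(u)$ for all $u$, with $e$ continuous, then $x$ is driven by $\mathscr Fx+e$. Furthermore,*

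$$\operatorname{dist}(x_m,\mathscr S)\to0,\qquad x_{m+1}-x_m\to0. \tag{3.7}$$

*Proof.* Apply Lemma 3.3. By Proposition 3.2, $X_n(s)\to x(s)$ strongly for $s\in\Theta$. Taking $z=x(s)$ in (3.2) gives

$$\limsup_n\sup_{s\le t\le s+\varepsilon}\|X_n(t)-x(s)\|^2\le2MD\varepsilon\qquad(s\in\Theta,\ \varepsilon>0).$$

Thus $\|x(t)-x(s)\|^2\le2MD|t-s|$ on $\Theta$, and $x$ extends to a continuous curve in $\mathscr S$. Any compact interval is covered by finitely many intervals $[s,s+\varepsilon]$ with $s\in\Theta$. As $\varepsilon$ is arbitrary, the two estimates give locally uniform convergence.

Dominated convergence in (3.2) proves the second assertion. To obtain (3.7), apply the first assertion to arbitrary subsequences of $\{t_m\}$. □

**Theorem 3.1.** *Let Assumption 3.1 hold.*

(i) *Every bounded run with $e_m\to0$ is relatively compact, its limit set is a chain transitive subset of $\mathscr S$, and*

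$$\lim_{t\to\infty}\ \sup_{0\le u\le\ell}\|X(t+u)-\Phi_u(P_{\mathscr S}X(t))\|=0\qquad\forall\ell>0. \tag{3.8}$$

(ii) *Conversely, let $\Lambda\subset\mathscr S$ be chain transitive. For any initialization and any control sequences satisfying* (a) *and* (b)*, there is a bounded run with $e_m\to0$ whose limit set is $\Lambda$.*

(iii) *All bounded runs with $e_m\to0$ converge strongly if and only if every chain transitive set is a singleton. In that case, each limit solves (1.1)–(1.2).*

*Proof.* (i) Relative compactness is Proposition 3.2. The limit set $\Lambda$ is therefore nonempty and compact, and $\Lambda\subset\mathscr S$ by (3.7).

Every limit curve $x$ in Proposition 3.3 lies in $\Lambda$ and is driven by $\mathscr Fx$. Hence $x(t)=\Phi_{t-s}x(s)$ for $s\le t$. Along the corresponding subsequence, $P_{\mathscr S}X(\zeta_n)\to x(0)$, so the supremum in (3.8) at $t=\zeta_n$ tends to zero. Since every sequence $\zeta_n\to\infty$ has such a subsequence, (3.8) follows. Each point of $\Lambda$ equals $x(0)$ for some limit curve $x$ defined on all of $\mathbb R$. Therefore $\Phi_t\Lambda=\Lambda$.

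We construct chains as in [10]. Let $p(t)$ be a point of $\Lambda$ nearest to $X(t)$, so that $p(t)-X(t)\to0$. Fix $b,b'\in\Lambda$ and $\varepsilon,\ell>0$. By (3.8), there is $s$ such that $\|p(s)-b\|<e^{-2L\ell}\varepsilon/3$ and

$$\|\Phi_up(t)-p(t+u)\|<\varepsilon/3\qquad(t\ge s,\ 0\le u\le2\ell).$$

Choose $s'\ge s+\ell$ with $\|p(s')-b'\|<\varepsilon/3$, and divide $[s,s']$ into intervals with lengths in $[\ell,2\ell]$. The values of $p$ at the division points, with the first replaced by $b$ and the last by $b'$, form an $(\varepsilon,\ell)$-chain in $\Lambda$.

(ii) Choose a sequence $\{b_j\}\subset\Lambda$ whose limit set is $\Lambda$, and a $(1/j,1)$-chain in $\Lambda$ from $b_j$ to $b_{j+1}$ for each $j$. Concatenate the trajectory pieces of these chains into a right-continuous function $Y:[0,\infty)\to\Lambda$. Its jump times are at least one unit apart, its jump sizes tend to zero, and its set of cluster points at infinity is $\Lambda$.

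By (2.1), the speed of $Y$ between jumps is at most $\max_\Lambda\|\mathscr F\|$. The Arzelà–Ascoli argument shows that, for any $\zeta_n\to\infty$, a subsequence of $Y(\zeta_n+\cdot)$ converges locally uniformly to a continuous curve $y:\mathbb R\to\Lambda$. For fixed $z$, the function $Y$ satisfies (2.2) with $g=\mathscr FY$, up to a constant times the sum of its jumps in $(s,t]$. Hence $y$ is driven by $\mathscr Fy$.

Now run Algorithm 3.1 with the operator and errors

$$\widetilde{\mathscr F}:=\mathscr F+(L+1)I,\qquad\tilde e_m:=-(L+1)Y(t_m).$$

The operator $\widetilde{\mathscr F}$ is Lipschitz continuous and $1$-strongly monotone, and $\{\tilde e_m\}$ is relatively compact. Thus Propositions 3.1–3.3 apply to this run.

Given $\zeta_n\to\infty$, pass to a subsequence along which $X_n\to x$ and $Y(\zeta_n+\cdot)\to y$ locally uniformly. Then $\tilde e_{m(\zeta_n+u)}\to-(L+1)y(u)$, so $x$ is driven by $\mathscr Fx+(L+1)(x-y)$. Lemma 2.3 with $\kappa=1$ gives

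$$\|x(0)-y(0)\|\le e^{s}\|x(s)-y(s)\|\qquad(s<0).$$

Both curves are bounded, so $x(0)=y(0)$. Since $\{\zeta_n\}$ was arbitrary, $X(t)-Y(t)\to0$. The limit set of the run is therefore $\Lambda$.

The same iterates form a run for $\mathscr F$ with the errors

$$e_m=(L+1)\big(\beta x_m+(1-\beta)v_m-Y(t_m)\big).$$

These tend to zero, because $x_m-Y(t_m)\to0$, $v_m-x_{m+1}\to0$ and $x_{m+1}-x_m\to0$.

(iii) A relatively compact sequence converges exactly when its limit set is a singleton, and an invariant singleton is an equilibrium. The assertion now follows from (i) and (ii). □

To apply this criterion, call a continuous function $V:\mathscr S\to\mathbb R$ a *strict Lyapunov function* if $V(\Phi_tx)<V(x)$ for all $t>0$ and $x\in\mathscr S\setminus\mathscr E$. Once Theorem 3.1 is available, the next result follows by standard arguments from dynamical systems [11, 16], which we include.

**Theorem 3.2.** *Let Assumption 3.1 hold, let $V$ be a strict Lyapunov function, and consider bounded runs with $e_m\to0$.*

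(i) *For every such run,*

$$\lim_{n\to\infty}\frac{\sum_{m=1}^n\alpha_m\operatorname{dist}(x_m,\mathscr E)}{\sum_{m=1}^n\alpha_m}=0.$$

(ii) *If $V(\mathscr E)$ has empty interior, then $\operatorname{dist}(x_m,\mathscr E)\to0$, and $V$ is constant on the limit set.*

(iii) *If $V(\mathscr E)$ has empty interior, then all such runs converge strongly to points of $\mathscr E$ if and only if $\mathscr E$ contains no compact connected set with more than one point.*

*Proof.* Let $\Lambda$ be the limit set of such a run. By invariance, a minimizer of $V$ on $\Lambda$ belongs to $\mathscr E$. In particular, $\mathscr E\ne\emptyset$.

(i) The function $W:=V-V\circ\Phi_1$ is continuous and nonnegative, and it vanishes exactly on $\mathscr E$. Put $Y:=P_{\mathscr S}X$, and let $C$ be the compact closure of its range. By (3.8) and the uniform continuity of $V$ on $C\cup\Phi_1C$,

$$W(Y(t))=V(Y(t))-V(Y(t+1))+o(1).$$

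Hence $t^{-1}\int_0^tW(Y(u))\,du\to0$. For every $\varepsilon>0$, compactness gives $c_\varepsilon$ such that $\operatorname{dist}(\cdot,\mathscr E)\le\varepsilon+c_\varepsilon W$ on $C$. Taking $t=t_{n+1}$ and using (3.7) proves (i).

(ii) Suppose that $V$ is not constant on $\Lambda$. Choose $c\notin V(\mathscr E)$ with $\min_\Lambda V<c<\max_\Lambda V$, and put $\Lambda_c:=\{x\in\Lambda:V(x)\le c\}$. Then $V(\Phi_1x)<c$ on the compact set $\Lambda_c$. Consequently, there is $c'<c$ such that $V(\Phi_tx)\le c'$ for all $x\in\Lambda_c$ and $t\ge1$.

By uniform continuity, for small $\varepsilon$, no $(\varepsilon,1)$-chain in $\Lambda$ can leave $\Lambda_c$. This contradicts chain transitivity. Thus $V$ is constant on $\Lambda$, and invariance gives $\Lambda\subset\mathscr E$.

(iii) By (ii), each limit set is a chain transitive subset of $\mathscr E$, and hence is compact and connected. Conversely, every nonempty compact connected subset of $\mathscr E$ is a limit set by Theorem 3.1(ii). □

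**Corollary 3.1.** *Let Assumption 3.1 hold and let $e_m\to0$. In each of the following cases, every run converges strongly to a solution of (1.1)–(1.2):*

(i) *$\mathscr F$ is strongly monotone;*

(ii) *$\mathscr F=\nabla h$ is coercive and $\mathscr E$ is at most countable.*

*In case* (ii)*, coercivity may be omitted for bounded runs.*

*Proof.* The runs are bounded by Proposition 3.1.

In case (i), $\mathscr E$ is a singleton $\{x^\dagger\}$ [4], and $\|\cdot-x^\dagger\|$ is a strict Lyapunov function by Lemma 2.3.

In case (ii), (2.1) gives $h(\Phi_tx)=h(x)-\int_0^t\|\dot y(u)\|^2du$, where $y(u)=\Phi_ux$. The integral vanishes only if $x\in\mathscr E$, so $h$ is a strict Lyapunov function.

A countable set has a countable image and contains no connected set with more than one point. Theorem 3.2(iii) therefore applies in both cases. □

**Remark 3.2.** Corollary 3.1(i) contains Theorems 3.1 and 3.2 of [2]. Steps 2 and 3 of the algorithm enter our proofs only through Lemma 3.1, where the constant in the second inequality of (3.1) is immaterial. The results therefore also hold for the hybrid steepest descent method, in which $v_m=Uw_m$ and $\mathscr S=\operatorname{Fix}U\ne\emptyset$. It suffices that $I-U$ be demiclosed at zero and that, for some $c>0$,

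$$\|Uw-z\|^2\le\|w-z\|^2-c\|Uw-w\|^2\qquad(w\in\mathscr H,\ z\in\mathscr S).$$

## 4. An Application and Examples

### 4.1. Nonconvex composite bilevel optimization

For $k\in[K]$, let $f_k:\mathscr H_k\to\mathbb R$ be convex with a Lipschitz continuous gradient, and let $g_k$ be a proper, convex and lower semicontinuous function on $\mathscr H_k$. Consider

$$\min_{x\in\mathscr S}h(x),\qquad\mathscr S=\bigcap_{k\in[K]}T_k^{-1}\big(\arg\min(f_k+g_k)\big)\ne\emptyset. \tag{4.1}$$

With $A_k=\partial g_k$, $B_k=\nabla f_k$ and $\mathscr F=\nabla h$, the set $\mathscr E$ consists of the stationary points of (4.1).

In [2, Section 4], $h$ is strongly convex. We assume instead that $\nabla h$ is $L$-Lipschitz continuous and that

$$\langle\nabla h(x)-\nabla h(y),x-y\rangle\ge\gamma\|x-y\|^2-c\|P(x-y)\|^2\qquad\forall x,y\in\mathscr H, \tag{4.2}$$

where $\gamma,c>0$ and $P$ is the orthogonal projection onto a nonzero finite-dimensional subspace $\mathscr N$. If $\dim\mathscr H<\infty$, then (4.2) always holds with $\mathscr N=\mathscr H$, $\gamma=1$ and $c=L+1$.

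We use three known facts.

**Lemma 4.1.**

(i) [17, area formula] *If $\Psi:\mathbb R^d\to\mathbb R^d$ is Lipschitz continuous, then, for almost every $q$, the set $\Psi^{-1}(q)$ has finitely many points in each ball.*

(ii) [18] *If $d\le2$ and $\varphi:\mathbb R^d\to\mathbb R$ has a Lipschitz continuous gradient, then its critical values form a null set.*

(iii) [19] *A proper, lower semicontinuous, semialgebraic function on $\mathbb R^n$ has finitely many Clarke critical values.*

**Theorem 4.1.** *Let Assumption 3.1*(a)–(c), (e) *hold, and let $\nabla h$ be Lipschitz continuous and satisfy (4.2). Consider bounded runs of Algorithm 3.1 with $e_m\to0$. Boundedness is automatic if $\nabla h$ is coercive.*

(i) *For Lebesgue almost every $q\in\mathscr N$, every such run with $\mathscr F=\nabla h-q$ converges strongly to a stationary point of $h-\langle q,\cdot\rangle$ on $\mathscr S$. The exceptional set does not depend on the starting points, the parameters or the errors.*

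(ii) *For $\mathscr F=\nabla h$, the conclusion of Theorem 3.2*(i) *holds.*

(iii) *Let $\mathscr F=\nabla h$. If $\dim\mathscr N\le2$, or if $\mathscr H=\mathbb R^n$ and both $h$ and $\mathscr S$ are semialgebraic, then $\{h(x_m)\}$ converges and $\operatorname{dist}(x_m,\mathscr E)\to0$.*

*Proof.* If $x_n\rightharpoonup x$, then $P(x_n-x)\to0$. Hence (4.2) implies that $\nabla h-q$ is of class $(S)_+$ for every $q$. It is coercive whenever $\nabla h$ is. As in Corollary 3.1, $h-\langle q,\cdot\rangle$ is a strict Lyapunov function. The case $q=0$ gives (ii).

For (i) and (iii), we use a reduction of Lyapunov–Schmidt type. Let $\iota_{\mathscr S}$ be the indicator function of $\mathscr S$. By (4.2), the function

$$\tilde h:=h+\frac c2\|P\cdot\|^2+\iota_{\mathscr S}$$

is $\gamma$-strongly convex. Its conjugate therefore has the $\gamma^{-1}$-Lipschitz continuous gradient $Q:=(\partial\tilde h)^{-1}$. Define $\varphi:\mathscr N\to\mathbb R$ by

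$$\varphi(w):=\frac{\|w\|^2}{2c}-\tilde h^*(w)=\min_{x\in\mathscr S}\Big\{h(x)+\frac1{2c}\|cPx-w\|^2\Big\}.$$

The minimum is attained at $x=Qw$. The map $\Psi:=c\nabla\varphi=I-cPQ$ is Lipschitz continuous on $\mathscr N$.

For $q\in\mathscr N$, let $\mathscr E_q$ be the set of stationary points of $h-\langle q,\cdot\rangle$ on $\mathscr S$. Then

$$x\in\mathscr E_q\iff q+cPx\in\partial\tilde h(x)\iff x=Q(q+cPx).$$

Thus $x\mapsto q+cPx$ is a bijection from $\mathscr E_q$ onto $\Psi^{-1}(q)$, with inverse $Q$. By Lemma 4.1(i), $\mathscr E_q$ is at most countable for almost every $q$. Corollary 3.1(ii) now proves (i).

For $x\in\mathscr E=\mathscr E_0$, the point $w=cPx$ is critical for $\varphi$, and $\varphi(w)=h(x)$. If $\dim\mathscr N\le2$, then $h(\mathscr E)$ is null by Lemma 4.1(ii). In the semialgebraic case, $h(\mathscr E)$ is finite by Lemma 4.1(iii), applied to $h+\iota_{\mathscr S}$. Theorem 3.2(ii) and relative compactness give (iii). □

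### 4.2. Examples

**Example 4.1.** Let $\Omega\subset\mathbb R^n$ be a bounded domain, and let $\mathscr H=H_0^1(\Omega)$ with $\|x\|^2=\int_\Omega|\nabla x|^2$. Denote the Dirichlet eigenvalues by $\kappa_1\le\kappa_2\le\cdots$. For $\nu>\kappa_1$, put

$$h(x)=\int_\Omega\Big(\frac12|\nabla x|^2+\nu\cos x\Big).$$

This function is nonconvex, since its second derivative at $0$ along the first eigenfunction is negative. Its gradient is Lipschitz continuous and coercive, because the sine function is Lipschitz continuous and bounded.

Let $\mathscr N$ be spanned by the eigenfunctions with $\kappa_j\le\nu$, and let $d=\dim\mathscr N$. With $z=x-y$, we have

$$\langle\nabla h(x)-\nabla h(y),z\rangle\ge\|z\|^2-\nu\|z\|_{L^2}^2\ge\Big(1-\frac\nu{\kappa_{d+1}}\Big)\|z\|^2-\frac\nu{\kappa_1}\|Pz\|^2.$$

Thus Theorem 4.1(i) applies to every run with vanishing errors and every consistent system (1.1). This includes ill-posed systems with compact $T_k$. If $\nu<\kappa_3$, Theorem 4.1(iii) applies as well.

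**Example 4.2.** We show that three restrictions above cannot be omitted when vanishing errors are allowed. Take $K=1$, $T_1=I$, $A_1=B_1=0$ and $\theta=0$. Then $\mathscr S=\mathscr H$ and $x_{m+1}=x_m-a_m(\mathscr Fx_m+e_m)$.

(a) *Condition $(S)_+$.* Let $\mathscr H=\ell^2$ and $\mathscr F=0$. Let $Y$ traverse the polygonal line through all the standard basis vectors, with speed tending to zero. Then $x_m=Y(t_m)$ is a bounded run with $e_m\to0$ that is not relatively compact.

(b) *The exceptional set in Theorem 4.1*(i). Let $\mathscr H=\mathbb R$, $h=0$ and $q=0$. By Theorem 3.1(ii), the interval $[0,1]$ is the limit set of a bounded run with $e_m\to0$.

(c) *The bound $\dim\mathscr N\le2$ in Theorem 4.1*(iii). Whitney [20] constructed a $C^2$ function on $\mathbb R^3$ that is not constant on an arc of critical points. Multiplying it by a cutoff function equal to one near the arc gives a function $h$ with a Lipschitz continuous gradient. Hence (4.2) holds with $\dim\mathscr N=3$. By Theorem 3.1(ii), the arc is the limit set of a bounded run with $e_m\to0$. Along this run, $\{h(x_m)\}$ does not converge.

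## 5. Conclusions

We have analyzed the two Tseng-type methods of [2] for Lipschitz continuous upper-level operators of class $(S)_+$, without upper-level monotonicity or a lower-level error bound. The limit sets of bounded runs with vanishing errors are exactly the chain transitive sets of the projected dynamical system. This description contains the strongly monotone theory and gives strong convergence for almost every linear perturbation of a smooth objective satisfying (4.2). The limits in the latter case are stationary points and need not be minimizers. Our converse results use nonzero errors, and we leave open which chain transitive sets can arise from exact runs.
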